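# A Set-Inclusion Proof of Recursive Feasibility for Stochastic Model Predictive Control of Time-Varying Linear Systems with Gaussian Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A model predictive controller can operate only while its optimization problem remains feasible. For time-varying linear systems with Gaussian disturbances, Knaup and Tsiotras proved that an initially feasible problem stays feasible. Their theorem assumes that the predicted states are Gaussian, that each problem starts from the previously predicted mean and covariance, and that the terminal constraints satisfy an invariance condition. Their proof builds a candidate solution and verifies its constraints. This work derives the same theorem from one inclusion between sets of probability laws, using the classical monotonicity of the predecessor operator. Self-contained proofs are also given for closed-loop chance constraint satisfaction and, for polytopic parameters and violation probabilities at most $1/2$, for their terminal constraint design. With that design, the same inclusion yields recursive feasibility of the convex formulation with full history feedback. An example shows that the theorem fails if the predictions need not be Gaussian.

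## 1 Introduction

Stochastic model predictive control (SMPC) plans a finite sequence of feedback policies subject to chance constraints, applies the first policy, and then plans again. The scheme is recursively feasible if each feasible problem is followed by another. Under Gaussian noise, the measured state may leave any bounded set, so restarting from that state can destroy feasibility. A common remedy is to restart from the predicted mean and covariance and to constrain both moments at the end of the horizon.

Knaup and Tsiotras [1] analyzed this remedy for linear time-varying (LTV) systems. Their main result, Theorem 2 of [1], states that invariant terminal constraints make the scheme recursively feasible when the predicted states are Gaussian. They also showed how to compute such constraints. The purpose of this paper is to give a simpler proof of their main result and of the steps needed to apply it.

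### 1.1 Literature Review

Recursive feasibility of SMPC is usually proved by shifting the previous solution and appending a terminal controller. Farina et al. [2] and Okamoto and Tsiotras [3] treat time-invariant systems with terminal constraints on both moments. In [3], the candidate is split into a mean part and a covariance part. The proof in [1] introduces a candidate policy together with its input, state, mean, and covariance sequences. It then checks the inherited stages, the former terminal state, and the appended stage in turn. Shorter candidate arguments appear in Hewing et al. [4] and Schießl et al. [5]. However, these fix the feedback gain and constrain a deterministic nominal trajectory, so they do not cover the theorem of [1]. We know of no other proof of that theorem.

Deterministic MPC offers a second route: a controlled invariant terminal set has nested controllable sets. The underlying set recursion goes back at least to Bertsekas [6], and its use in MPC is developed by Kerrigan [7] and by Borrelli, Bemporad, and Morari [8]. Treating a probability law as a deterministic state is also classical [9]. Sehr and Bitmead [10] formulate SMPC on conditional densities and appeal to the deterministic feasibility result, while Aggarwal and How [11] use backward reachable sets of distributions for planning. Our proof combines these two ideas, and neither is original here.

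Convex formulations use feedback on the disturbance history [12]. Their relation to memoryless feedback was studied by Balci and Bakolas [13] and, under chance constraints, by Kumagai and Oguri [14]. Section 4.2 borrows from them the idea of regressing the input on the current state.

Table 1 summarizes the simplifications. The original proof of the main theorem is already elementary, and unwinding our inclusion would recover a shifted policy. The saving is that this policy and its trajectories never have to be constructed or checked. The inclusion also applies to the convex formulation, where the shifted policy need not be admissible. No result of [1]–[14] is assumed below.

**Table 1.** Ingredients of the proofs. These three results have the same numbers in both papers.

| Result | Proof in [1] | Proof here |
|---|---|---|
| Recursive feasibility (Theorem 2) | A candidate policy, four associated sequences, three groups of checks | One set inclusion |
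| Terminal covariance (Lemma 3) | Two Schur complements and a congruence, then convexity | One test vector, then convexity |
| Closed-loop constraints (Theorem 6) | Recursions for the mean and covariance | One induction on the law |

## 2 Problem Formulation

Consider the system

$$
x_{k+1}=A_kx_k+B_ku_k+D_kw_k+r_k, \tag{1}
$$

with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$, a given initial state $x_0$, and independent disturbances $w_k\sim\mathcal N(0,I)$. The parameters $S_k=[A_k\ B_k\ D_k\ r_k]$ are deterministic and belong to a set $\mathcal S$, which is arbitrary until Section 4. Gaussian laws may be degenerate.

We call a pair of random vectors $(x,u)$ *safe* if

$$
\begin{aligned}
\Pr(\alpha_{x,i}^\top x\le\beta_{x,i})&\ge1-p_{x,i}, && i=1,\dots,N_x,\\
\Pr(\alpha_{u,j}^\top u\le\beta_{u,j})&\ge1-p_{u,j}, && j=1,\dots,N_u.
\end{aligned} \tag{2}
$$

Fix a horizon $N\ge1$, a terminal set $\mathcal X_f^\mu$, and a matrix $\Sigma_f\succ0$. Let $\Pi$ be any class of Borel state-feedback policies, for example all of them or the affine ones. The stage cost is

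$$
\ell_t(x,u)=(x-x_{g_t})^\top Q_t(x-x_{g_t})+u^\top R_tu,
$$

where $Q_t\succeq0$, $R_t\succ0$, and $x_{g_t}$ is a given target. At time $k$, Problem (3) is

$$
\min_{\rho_{k|k},\dots,\rho_{k+N-1|k}\in\Pi}\ \sum_{t=k}^{k+N-1}\mathbb E[\ell_t(x_{t|k},u_{t|k})] \tag{3a}
$$

subject to, for $t=k,\dots,k+N-1$,

$$
x_{k|k}\sim\mathcal N(\mu_k,\Sigma_k),\qquad x_{t+1|k}=A_tx_{t|k}+B_tu_{t|k}+D_tw_t+r_t, \tag{3b}
$$

$$
u_{t|k}=\rho_{t|k}(x_{t|k}), \tag{3c}
$$

$$
(x_{t|k},u_{t|k})\text{ is safe}, \tag{3d}
$$

$$
\mathbb E[x_{k+N|k}]\in\mathcal X_f^\mu,\qquad \operatorname{Cov}(x_{k+N|k})\preceq\Sigma_f. \tag{3e}
$$

Here $x_{k|k}$ is independent of $w_k,w_{k+1},\dots$.

Whenever the problem is feasible, the controller selects a feasible solution, marked by a star, and applies $u_k=\rho^*_{k|k}(x_k)$. In [1] this solution is a minimizer, but we will not need optimality. The initialization is

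$$
(\mu_0,\Sigma_0)=(x_0,0),\qquad
(\mu_{k+1},\Sigma_{k+1})=\bigl(\mathbb E[x^*_{k+1|k}],\ \operatorname{Cov}(x^*_{k+1|k})\bigr). \tag{4}
$$

**Assumption 1.** The predicted states $x^*_{t|k}$ are Gaussian.

This assumption belongs to the setting of [1]. It is stated there just before equation (7) and is used in the proof of the main theorem. It holds automatically for affine policies, and Section 5 shows that it cannot be dropped for general ones.

## 3 Recursive Feasibility Conditions

The following is the main theorem of [1].

**Theorem 2.** *Let Assumption 1 hold. Suppose that, for every $\mu\in\mathcal X_f^\mu$ and $0\preceq\Sigma\preceq\Sigma_f$, there is a policy $\rho\in\Pi$ such that $x\sim\mathcal N(\mu,\Sigma)$ and $u=\rho(x)$ form a safe pair and*

$$
\mathbb E[Ax+Bu]+r\in\mathcal X_f^\mu, \tag{5a}
$$

$$
\operatorname{Cov}(Ax+Bu)+DD^\top\preceq\Sigma_f \tag{5b}
$$

*for all $[A\ B\ D\ r]\in\mathcal S$. Then, under (4), feasibility of Problem (3) at time $0$ implies its feasibility at every time $k\ge0$.*

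**Proof.** For a set $\mathcal E$ of probability laws on $\mathbb R^{n_x}$, define its predecessor set $P_t\mathcal E$ as follows. A law $\pi$ belongs to $P_t\mathcal E$ if, for $x\sim\pi$ independent of $w_t$, some $\rho\in\Pi$ makes $(x,\rho(x))$ safe and puts the law of $A_tx+B_t\rho(x)+D_tw_t+r_t$ in $\mathcal E$. By definition, $P_t$ preserves inclusions. The current law and policy determine both safety and the next law, so $P_s\cdots P_{t-1}\mathcal E$ consists of the laws at time $s$ that can be steered safely into $\mathcal E$ at time $t$. For $s=t$, this set is $\mathcal E$.

Let $\mathcal T$ be the set of laws satisfying (3e), and let $\mathcal G$ be the set of its Gaussian members. The left sides of (5) are the mean and covariance of the next state, so the hypothesis gives $\mathcal G\subseteq P_t\mathcal T$ for every $t$.

Suppose the problem is feasible at time $k$. By Assumption 1 and (4), the selected solution passes through $\mathcal N(\mu_{k+1},\Sigma_{k+1})$ and ends in $\mathcal G$. Hence

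$$
\mathcal N(\mu_{k+1},\Sigma_{k+1})\ \in\ P_{k+1}\cdots P_{k+N-1}\,\mathcal G\ \subseteq\ P_{k+1}\cdots P_{k+N}\,\mathcal T. \tag{6}
$$

Membership in the last set is feasibility at time $k+1$. $\square$

Safety together with (5) is condition (10) of [1], where the covariance is written out term by term. The step from $k$ to $k+1$ does not depend on how $(\mu_k,\Sigma_k)$ was obtained. Recursive feasibility therefore persists if the controller resets this pair to $(x_k,0)$ at any times at which the reset problem is feasible.

## 4 Terminal Constraint Design

We next verify that the terminal constraints proposed in [1] satisfy the hypothesis of Theorem 2. Let

$$
\mathcal S=\operatorname{co}\{S^1,\dots,S^{N_p}\},\qquad S^\ell=[A^\ell\ B^\ell\ D^\ell\ r^\ell].
$$

Suppose that $\Sigma_f\succ0$ and $Z\in\mathbb R^{n_u\times n_x}$ satisfy

$$
\begin{bmatrix}
\Sigma_f-D^\ell D^{\ell\top} & A^\ell\Sigma_f+B^\ell Z\\
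(A^\ell\Sigma_f+B^\ell Z)^\top & \Sigma_f
\end{bmatrix}\succeq0,\qquad \ell=1,\dots,N_p, \tag{7}
$$

and set $L=Z\Sigma_f^{-1}$. Vertex inequalities of this kind are standard [15]. The design in [1] takes a solution with $\Sigma_f$ of least trace, but any solution with $\Sigma_f\succ0$ will do.

**Lemma 3.** *For all $[A\ B\ D\ r]\in\mathcal S$ and $0\preceq\Sigma\preceq\Sigma_f$,*

$$
(A+BL)\Sigma(A+BL)^\top+DD^\top\preceq\Sigma_f .
$$

**Proof.** Fix $z\in\mathbb R^{n_x}$ and write $F=A+BL$. At a vertex, the upper right block of (7) is $F\Sigma_f$. Evaluating the quadratic form (7) at $(z,-F^\top z)$ gives

$$
\|\Sigma_f^{1/2}F^\top z\|^2+\|D^\top z\|^2\le z^\top\Sigma_fz .
$$

The left side is convex in $(A,B,D)$, so the inequality holds throughout $\mathcal S$. Replacing $\Sigma_f$ by $\Sigma$ on the left cannot increase that side. $\square$

To handle the chance constraints, let $\Phi$ be the standard normal distribution function. For a scalar $\eta\sim\mathcal N(m,\sigma^2)$ and $0<p<1$,

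$$
\Pr(\eta\le\beta)\ge1-p\iff m+\sigma\,\Phi^{-1}(1-p)\le\beta. \tag{8}
$$

This follows by standardizing when $\sigma>0$ and is immediate when $\sigma=0$. If $p\le1/2$, then $\Phi^{-1}(1-p)\ge0$, so decreasing $\sigma$ preserves the constraint. Define the convex sets

$$
\begin{aligned}
\mathcal X_{\rm safe}&=\Bigl\{\mu:\ \alpha_{x,i}^\top\mu+\|\Sigma_f^{1/2}\alpha_{x,i}\|\,\Phi^{-1}(1-p_{x,i})\le\beta_{x,i}\ \text{ for all } i\Bigr\},\\
\mathcal U_{\rm safe}&=\Bigl\{v:\ \alpha_{u,j}^\top v+\|\Sigma_f^{1/2}L^\top\alpha_{u,j}\|\,\Phi^{-1}(1-p_{u,j})\le\beta_{u,j}\ \text{ for all } j\Bigr\}.
\end{aligned}
$$

Call a set $\mathcal C\subseteq\mathcal X_{\rm safe}$ *invariant* if each $\mu\in\mathcal C$ admits a $v\in\mathcal U_{\rm safe}$ with

$$
A^\ell\mu+B^\ell v+r^\ell\in\mathcal C,\qquad \ell=1,\dots,N_p. \tag{9}
$$

Unions of invariant sets are invariant, so there is a largest one, possibly empty.

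**Theorem 4.** *Let all $p_{x,i},p_{u,j}\in(0,1/2]$, let $\Sigma_f\succ0$ and $Z$ satisfy (7), and let $\mathcal X_f^\mu$ be the largest invariant set. Then, for every $\mu\in\mathcal X_f^\mu$ and $0\preceq\Sigma\preceq\Sigma_f$, an affine policy meets the safety condition and conditions (5) of Theorem 2.*

**Proof.** The convex hull of an invariant set is invariant: for a convex combination of its points, use the same combination of their inputs. Hence $\mathcal X_f^\mu$ is convex.

Given $\mu$ and $\Sigma$, take $v$ from (9) and let $\rho(x)=v+L(x-\mu)$. The left side of (5a) is a convex combination of the points in (9), so (5a) holds. Lemma 3 gives (5b). The Gaussian vectors $x$ and $u=\rho(x)$ have means in $\mathcal X_{\rm safe}$ and $\mathcal U_{\rm safe}$, and covariances at most $\Sigma_f$ and $L\Sigma_fL^\top$, respectively. By (8), they form a safe pair. $\square$

**Remark 5.** This proof follows that of Theorem 4 of [1] and makes explicit three points used there. The input $v$ is common to all vertices, the terminal set is convex, and the violation probabilities are at most $1/2$. Without the last condition, $\mathcal X_{\rm safe}$ can contain means that violate a state constraint when $\Sigma=0$.

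### 4.1 Closed-loop Chance Constraint Satisfaction

Working with laws also transfers the constraints directly from the predictions to the system.

**Theorem 6.** *Let the hypotheses of Theorem 2 hold, let Problem (3) be feasible at time $0$, and let the selected solution be a function of $(k,\mu_k,\Sigma_k)$. Then, for the given $x_0$ and under (4), the closed-loop pair $(x_k,u_k)$ is safe for every $k\ge0$.*

**Proof.** By Theorem 2, a solution is selected at every time, and by (4) these solutions do not depend on the realized noise. Suppose $x_k\sim\mathcal N(\mu_k,\Sigma_k)$, as is true for $k=0$. Then $(x_k,u_k,x_{k+1})$ has the same law as $(x^*_{k|k},u^*_{k|k},x^*_{k+1|k})$. Thus $(x_k,u_k)$ is safe, and $x_{k+1}\sim\mathcal N(\mu_{k+1},\Sigma_{k+1})$ by Assumption 1. $\square$

### 4.2 Convex Formulation

To obtain a convex program, [1] replaces (3c) by the history feedback

$$
u_t=v_t+\sum_{i=k}^tK_{t,i}\,y_i,\qquad y_k=x_k-\mu_k,\qquad y_{t+1}=A_ty_t+D_tw_t, \tag{10}
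$$

where all $v_t$ and $K_{t,i}$ are free decision variables. In this subsection we omit the suffix $|k$ from predicted quantities.

The tail of such a policy can depend on $y_k$, which is unavailable to the problem posed at time $k+1$. Shifting therefore need not give an admissible policy. Inclusion (6) can still be used, because it concerns only laws.

**Theorem 7.** *Let all $p_{x,i},p_{u,j}\in(0,1/2]$, and let the safety condition and conditions (5) of Theorem 2 be met by affine policies. Consider Problem (3) with (10) in place of (3c).*

*(i) Every sequence of affine state-feedback policies can be written in the form (10).*

*(ii) The problem is convex in $(v,K)$ if $\mathcal X_f^\mu$ is convex.*

*(iii) Under (4), feasibility at time $0$ implies feasibility at every time.*

**Proof.** (i) By (3b) and (10), $x_t-\mathbb E[x_t]-y_t$ is a linear function of the earlier deviations $u_i-\mathbb E[u_i]$, $k\le i<t$. Under affine state feedback, $u_t-\mathbb E[u_t]$ is linear in $x_t-\mathbb E[x_t]$. By induction, it is linear in $y_k,\dots,y_t$.

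(ii) Each predicted state and input has the form $m+H\xi$, where $\xi$ is a standard Gaussian vector generating the initial state and the disturbances, and $(m,H)$ is affine in $(v,K)$. The cost is a convex quadratic in these pairs. By (8), each chance constraint has the form

$$
\alpha^\top m+\|H^\top\alpha\|\,\Phi^{-1}(1-p)\le\beta .
$$

The terminal constraints are $m\in\mathcal X_f^\mu$ and $\|H^\top z\|^2\le z^\top\Sigma_fz$ for all $z$. All of these constraints are convex.

(iii) Define $P_t$ using the class of affine policies, and put $\mathcal E_t=P_t\cdots P_{k+N-1}\mathcal G$. Each $\mathcal E_t$ is closed under decreasing the covariance of a Gaussian member while keeping its mean. This holds for $\mathcal E_{k+N}=\mathcal G$. It passes from $\mathcal E_{t+1}$ to $\mathcal E_t$ because the same affine policy then gives the same means and no larger covariances, and remains safe by (8).

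Take any feasible solution at time $k$. Its states and inputs are jointly Gaussian. We show by downward induction that the law of $x_t$ lies in $\mathcal E_t$. For $t=k+N$, this is (3e).

Assume the claim for $t+1$, and let $\rho(x_t)=\mathbb E[u_t\mid x_t]$, which is affine by joint Gaussianity. The pair $(x_t,\rho(x_t))$ is a conditional expectation of $(x_t,u_t)$, so it has the same mean and no larger joint covariance. It is therefore safe by (8). Since $w_t$ is independent of $(x_t,u_t)$, the next state under $\rho$ is Gaussian, with the same mean as $x_{t+1}$ and no larger covariance. Its law lies in $\mathcal E_{t+1}$, which proves the claim for $t$.

In particular, $\mathcal N(\mu_{k+1},\Sigma_{k+1})\in\mathcal E_{k+1}$. By the inclusion in (6), some affine state feedback is feasible at time $k+1$. By (i), it can be written in the form (10). $\square$

## 5 Numerical Example

The following scalar example, which can be checked by hand, shows that Theorem 2 is false without Assumption 1. Let $\Pi$ contain all Borel policies, and take

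$$
x_{k+1}=u_k+0.1\,w_k,\qquad x_0=1,\qquad N=2,\qquad \ell_t(x,u)=u^2,
$$

with $\mathcal S$ consisting of this single system. The constraints are

$$
\Pr(x\le1.5)\ge0.99,\qquad \Pr(u\ge1)\ge\tfrac12,\qquad \mathcal X_f^\mu=\{1\},\qquad \Sigma_f=0.01 .
$$

The policy $\rho\equiv1$ meets the safety condition and conditions (5), since $\Phi(5)>0.99$. In every feasible solution, (3e) forces the last input to have mean $1$ and variance $0$. The cost is therefore $\mathbb E[u_{k|k}^2]+1$. Let the controller select a minimizer at each time.

At $k=0$, the first input is deterministic and must be at least $1$. The value $1$ is feasible and hence optimal, so $(\mu_1,\Sigma_1)=(1,0.01)$.

At $k=1$, every feasible solution satisfies

$$
\mathbb E[u_{1|1}^2]\ge\Pr(u_{1|1}\ge1)\ge\tfrac12 .
$$

Both inequalities are equalities exactly when $u_{1|1}$ takes the values $0$ and $1$ with probability $1/2$ each. The policy $u_{1|1}=\mathbf 1\{x_{1|1}\ge1\}$ achieves this. It is feasible because $x_{2|1}\le1+0.1\,w_1$. Every minimizer therefore gives $(\mu_2,\Sigma_2)=(0.5,0.26)$.

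At $k=2$, the initial state is taken to be Gaussian with these moments, so

$$
\Pr(x_{2|2}\le1.5)=\Phi\bigl(1/\sqrt{0.26}\bigr)<\Phi(2)<0.98 .
$$

The problem is infeasible. The predicted law satisfied the state constraint, but the Gaussian law with the same two moments does not.

## 6 Conclusion

With Gaussian predictions, the initialization (4) restarts the optimization from exactly the predicted law. The terminal conditions of Knaup and Tsiotras give $\mathcal G\subseteq P_t\mathcal T$, and their recursive feasibility theorem follows because predecessor operators preserve inclusions. For polytopic parameters and violation probabilities at most $1/2$, we also verified their terminal design directly and used the same inclusion to treat the convex formulation with full history feedback. The example shows that the Gaussian assumption, common to both proofs, cannot be omitted.

## References

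[1] J. W. Knaup and P. Tsiotras. Recursively feasible stochastic model predictive control for time-varying linear systems subject to unbounded disturbances. arXiv:2410.11107, 2024.

[2] M. Farina, L. Giulioni, L. Magni, and R. Scattolini. A probabilistic approach to model predictive control. In *IEEE Conference on Decision and Control*, 2013.

[3] K. Okamoto and P. Tsiotras. Stochastic model predictive control for constrained linear systems using optimal covariance steering. arXiv:1905.13296, 2019.

[4] L. Hewing, K. P. Wabersich, and M. N. Zeilinger. Recursively feasible stochastic model predictive control using indirect feedback. *Automatica*, 119, 2020.

[5] J. Schießl, R. Ou, M. H. Baumann, T. Faulwasser, and L. Grüne. Closed-loop analysis of linear stochastic MPC with risk-averse constraints. arXiv:2604.11183, 2026.

[6] D. P. Bertsekas. Infinite time reachability of state-space regions by using feedback control. *IEEE Transactions on Automatic Control*, 17(5):604–613, 1972.

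[7] E. C. Kerrigan. *Robust Constraint Satisfaction: Invariant Sets and Predictive Control*. PhD thesis, University of Cambridge, 2000.

[8] F. Borrelli, A. Bemporad, and M. Morari. *Predictive Control for Linear and Hybrid Systems*. Cambridge University Press, 2017.

[9] H. S. Witsenhausen. A standard form for sequential stochastic control. *Mathematical Systems Theory*, 7:5–11, 1973.

[10] M. A. Sehr and R. R. Bitmead. Stochastic model predictive control: Output-feedback, duality and guaranteed performance. arXiv:1706.00733, 2017.

[11] N. Aggarwal and J. P. How. SDP synthesis of distributionally robust backward reachable trees for probabilistic planning. arXiv:2409.09059, 2024.

[12] P. J. Goulart, E. C. Kerrigan, and J. M. Maciejowski. Optimization over state feedback policies for robust control with constraints. *Automatica*, 42(4):523–533, 2006.

[13] I. M. Balci and E. Bakolas. Exact SDP formulation for discrete-time covariance steering with Wasserstein terminal cost. arXiv:2205.10740, 2022.

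[14] N. Kumagai and K. Oguri. On the optimality of Markovian policies for chance-constrained covariance steering. arXiv:2608.22589, 2026.

[15] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.
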